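\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Smt}{\widehat{S}^{\mathrm{mt}}}
\newcommand{\NO}{N_\Omega}
\newcommand{\NP}{N_{\partial\Omega}}
\DeclareMathOperator{\diam}{diam}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\numberwithin{equation}{section}

\title[A short proof of the multi-taper risk bound]{A short proof of the spectral-norm risk bound for multi-taper estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Romero and Speckbacher bounded the spectral-norm risk of multi-taper estimators for stationary Gaussian processes observed on a finite subset of $\Z^d$. We give a short proof of their theorem from first principles. The fluctuations are controlled by one Gaussian integration by parts and the Cauchy--Schwarz inequality, and the bias by the Frobenius norm of the Slepian matrix. In a separate complement we remove a logarithm from the bound, which yields the exact minimax rate for a class of planar domains.
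\end{abstract}

\maketitle

\section{Introduction}

Consider a real, centered, stationary Gaussian process $X=(X_n)_{n\in\Z^d}$, with covariances $\sigma_{n-m}=\E\{X_nX_m\}$ and \emph{spectral density}
\[
S(\xi)=\sum_{n\in\Z^d}\sigma_ne^{2\pi i\langle \xi,n\rangle},\qquad \xi\in\R^d .
\]
This function is periodic, even and non-negative. We assume that $\|S\|_{C^2}\le1$, meaning that $S$ and its partial derivatives of order at most two are continuous and bounded by $1$ in modulus.

We wish to recover $S$ from a single realization of $X$ on a finite \emph{acquisition domain} $\Omega\subset\Z^d$. The loss of an estimator $\widehat S$ is $\|S-\widehat S\|_\infty$, which is also the spectral-norm distance between the true and the estimated covariance operators.

For an interval of length $N$, Cai, Ren and Zhou \cite{CRZ} showed that the minimax mean squared loss has order $(\log N/N)^{4/5}$. Romero and Speckbacher \cite[Theorem 2.1]{RS} proved a risk bound for Thomson's multi-taper estimator \cite{Th} on arbitrary domains, and deduced that the estimator attains this rate on intervals. Their proof imports three results: the bias estimate of And\'en and Romero \cite{AnR}, a sampling inequality for trigonometric polynomials, and the Hanson--Wright inequality. The purpose of this note is to give a short proof that invokes none of them.

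We write $f\lesssim g$ if $f\le Cg$ with a constant that, unless stated otherwise, depends only on $d$. We also set $\log_+x=\max\{\log x,0\}$.

\section{Results}

\subsection{Multi-taper estimators}
Let $\NO$ be the cardinality of $\Omega$, $\diam(\Omega)$ its Euclidean diameter, $\chi_\Omega$ its indicator function, and
\[
\NP=\sum_{j=1}^d\|\chi_\Omega(\cdot+e_j)-\chi_\Omega\|_{\ell^1(\Z^d)}
\]
its \emph{digital perimeter}. Fix a bandwidth $0<W\le1$ and put
\[
I=[-\tfrac12,\tfrac12]^d,\qquad B=[-\tfrac W2,\tfrac W2]^d,\qquad K=\lceil \NO W^d\rceil .
\]
For a sequence $a$ supported on $\Omega$, let $\F a(\eta)=\sum_na_ne^{-2\pi i\langle\eta,n\rangle}$. Then $\int_B|\F a|^2=\langle Ta,a\rangle$, where $T=(t_{n-m})_{n,m\in\Omega}$ is the \emph{Slepian matrix}:
\begin{equation}\label{eq:t}
t_h=\prod_{j=1}^ds_{h_j},\qquad s_0=W,\qquad s_r=\frac{\sin(\pi Wr)}{\pi r}\quad(r\ne0).
\end{equation}
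The \emph{Slepian tapers} $\nu^{(0)},\dots,\nu^{(\NO-1)}$ are real orthonormal eigenvectors of $T$, extended by zero outside $\Omega$, with eigenvalues $1\ge\lambda_0\ge\dots\ge\lambda_{\NO-1}\ge0$. The multi-taper estimator is
\begin{equation}\label{eq:Smt}
\Smt(\xi)=\frac1K\sum_{k<K}\Big|\sum_{n\in\Omega}X_n\,\nu^{(k)}_n\,e^{-2\pi i\langle\xi,n\rangle}\Big|^2 .
\end{equation}

\subsection{The spectral-norm risk bound}

\begin{theorem}[Romero--Speckbacher]\label{thm:main}
If $\|S\|_{C^2}\le1$ and $\NO\ge3$, then
\begin{equation}\label{eq:main}
\begin{aligned}
\E\big\{\|S-\Smt\|_\infty^2\big\}\lesssim{}&
\max_{p\in\{1,2\}}\Big(\frac{\log\diam(\Omega)}{K}\Big)^p+\Big(\frac K{\NO}\Big)^{4/d}\\
&+\frac{\NP^2}{\NO^{2-2/d}K^{2/d}}\Big[1+\log_+\frac{\NO}{\NP}\Big]^2 .
\end{aligned}
\end{equation}
\end{theorem}

The additional hypothesis $\NP\ge(\NO/K)^{1-1/d}$ made in \cite{RS} will not be needed.

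\begin{rem}[\emph{Reading of the logarithm}]
In \cite{RS} the last bracket is printed with $\log$ in place of $\log_+$. The two versions are equivalent as long as $\NP/\NO$ stays away from $e$. This includes the case $\NP\le2\NO$, and hence all domains in dimension one.

Near the ratio $e$ the printed bracket degenerates, and $\log_+$ is necessary. To see this, line up $2\times2$ squares and single points in $\Z\times\{0,1\}$, separated by single empty columns. These pieces have ratios $2$ and $4$, so they can be mixed to achieve $\NP=e\NO+O(1)$. With $W=\NO^{-1/4}$, the printed bound tends to $0$ as $\NO\to\infty$. But the Fourier coefficient of $\Smt$ at $(0,2)$ vanishes, so for $S(\xi)=(1+\cos4\pi\xi_2)/(16\pi^2)$ the loss is at least $1/(32\pi^2)$.
\end{rem}

\subsection{A complement on minimax rates}
The next two statements play no role in the proof of Theorem \ref{thm:main}. They sharpen it, at the cost of an extra argument.

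\begin{prop}\label{prop:nolog}
Theorem \ref{thm:main} remains true when the factor $[1+\log_+(\NO/\NP)]^2$ is deleted from \eqref{eq:main}.
\end{prop}

\begin{corollary}\label{cor:plane}
Let $d=2$, $\|S\|_{C^2}\le1$ and $\NO\ge3$, and suppose that $\NP$ and $\diam(\Omega)$ are at most $C\NO^{1/2}$. For $K=\lceil(\NO^2\log\NO)^{1/3}\rceil$ and $W=(K/\NO)^{1/2}$,
\[
\E\big\{\|S-\Smt\|_\infty^2\big\}\lesssim\Big(\frac{\log\NO}{\NO}\Big)^{2/3},
\]
with a constant depending on $C$.
\end{corollary}

By \cite[Theorem 2.5]{RS}, every estimator on such a domain has worst-case risk at least of this order over the class $\|S\|_{C^2}\le1$. The upper bound in \cite{RS} is larger by a factor $(\log\NO)^{2/3}$.

\subsection{Proofs and earlier work}
In \cite{RS}, the fluctuation $Z=\Smt-\E\{\Smt\}$ is first reduced to a finite grid of frequencies. The Hanson--Wright inequality is applied at each grid point, a union bound is taken, and the resulting tail is integrated in two separate cases. Lamperski \cite{Lam} also uses a grid and a union bound for other quadratic estimators.

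We work instead with a single moment. Since $\Smt(\xi)$ is a \emph{non-negative} quadratic form, its squared gradient is controlled by the form itself, and integration by parts gives a recursion for the even moments of $Z(\xi)$. This device comes from Stein's method; see Chatterjee \cite{Ch}, Nourdin and Viens \cite{NV}, and Barbour, Ross and Wen \cite{BRW}. To reach the uniform norm we apply Cauchy--Schwarz to the Fourier coefficients of a power of $Z$, as in the classical proof of Nikolskii's inequality \cite[Chapter 4]{DL}.

The bias bound used in \cite{RS} rests on an $L^1$ approximation of the spectral window by an ideal band-pass kernel \cite{AbR}, \cite[Theorem 4.2]{AnR}. We need only that the window is even and has little mass outside $B$. Karnik, Romberg and Davenport bound the bias in these terms for intervals \cite[Theorem 1]{KRD}. As in \cite{AbR,AnR}, the outer mass is controlled by comparing the traces of $T$ and $T^2$. We carry out this comparison in full, using an instance of Ky Fan's maximum principle and the product structure \eqref{eq:t}. See \cite[Proposition 1.2]{HIM} for the continuous form of the trace identity involved.

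Proposition \ref{prop:nolog} adapts Landau's method for locating the eigenvalue transition \cite{La} to general discrete domains. We combine it with the second moment of the window, the measure of bias used by Riedel and Sidorenko \cite{RiS}.

\section{Conclusions}
Theorem \ref{thm:main} uses little information about the tapers. The fluctuation bound holds for any $K$ orthonormal tapers, and the two powers of $\log\diam(\Omega)/K$ come out of the same recursion. The bias bound requires only that the tapers be real and that their total energy in $B$ be at least $\operatorname{trace}(T^2)$. Proposition \ref{prop:nolog} shows that the logarithm produced by the trace computation is not present in the bias itself. As a result, multi-tapering attains the minimax rate on planar domains such as squares and disks.

\section{Detailed proofs}

\subsection{Proof of the risk bound}

\begin{lemma}\label{lem:mom}
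Let $Z=\sum_ia_i(g_i^2-1)$ be a finite sum, where the $g_i$ are independent standard Gaussian variables, $0\le a_i\le1/K$, and $\sum_ia_i\le1$. For an integer $p\ge1$, set $u=4p/K$. Then
\[
\E\{Z^{2p}\}\le(2u+u^2)^p .
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\E\{(g_i^2-1)F(g)\}=\E\{g_i\,\partial_iF(g)\}$ for every polynomial $F$. Take $F=Z^{2q-1}$ with $1\le q\le p$, multiply by $a_i$, and sum over $i$. Since $\sum_ia_i^2g_i^2\le(1+Z)/K$,
\[
\E\{Z^{2q}\}=(4q-2)\,\E\Big\{Z^{2q-2}\sum_ia_i^2g_i^2\Big\}\le\E\big\{Z^{2q-2}(u+uZ)\big\}.
\]
Inserting $uZ\le(u^2+Z^2)/2$ gives $\E\{Z^{2q}\}\le(2u+u^2)\,\E\{Z^{2q-2}\}$, and we iterate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the definition of $S$, every sequence $a$ supported on $\Omega$ satisfies
\begin{equation}\label{eq:cov}
\E\Big\{\Big|\sum_na_nX_n\Big|^2\Big\}=\int_IS\,|\F a|^2\le\|a\|_2^2 .
\end{equation}

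\noindent{\bf Step 1}. \emph{Fluctuations}.
Let $Z=\Smt-\E\{\Smt\}$ and $\omega=\diam(\Omega)$. Since $\NO\ge3$, we have $\omega\ge\sqrt2$.

By \eqref{eq:cov} we may realize $X_{|\Omega}$ as $Ag$, where $g$ is a standard Gaussian vector and $A$ is a real matrix of spectral norm at most $1$. For fixed $\xi$, $\Smt(\xi)$ is then a quadratic form in $g$. Its values lie between $0$ and $\|g\|_2^2/K$ by Bessel's inequality, and its mean is at most $1$ by \eqref{eq:cov}. After an orthogonal change of variables, Lemma \ref{lem:mom} therefore applies to $Z(\xi)$.

By \eqref{eq:Smt}, $Z$ is a real trigonometric polynomial with frequencies in $[-\omega,\omega]^d$. Hence $Z^p$ has at most $(2p\omega+1)^d$ non-zero Fourier coefficients, and Cauchy--Schwarz and Parseval give
\[
\|Z\|_\infty^{2p}=\|Z^p\|_\infty^2\le(2p\omega+1)^d\int_IZ(\xi)^{2p}\,d\xi .
\]
Choose $p=\lceil\log\omega\rceil\lesssim\log\omega$, so that $2p\omega+1\le(3e)^p$. By Jensen's inequality and Lemma \ref{lem:mom},
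\begin{equation}\label{eq:fluct}
\E\{\|Z\|_\infty^2\}\le\big(\E\{\|Z\|_\infty^{2p}\}\big)^{1/p}\le(3e)^d(2u+u^2)
\lesssim\frac{\log\omega}K+\Big(\frac{\log\omega}K\Big)^2 .
\end{equation}

\smallskip
\noindent{\bf Step 2}. \emph{Bias}.
The window $\rho=\frac1K\sum_{k<K}|\F\nu^{(k)}|^2$ is a probability density on $I$, and it is even because the tapers are real. By \eqref{eq:cov}, $\E\{\Smt\}=S*\rho$, and therefore
\begin{equation}\label{eq:sym}
\E\{\Smt(\xi)\}-S(\xi)=\int_I\Big[\frac{S(\xi+\eta)+S(\xi-\eta)}2-S(\xi)\Big]\rho(\eta)\,d\eta .
\end{equation}
The modulus of the bracket is at most $1$, and by Taylor's formula it is also at most $\|\eta\|_1^2/2$. We use the second bound on $B$ and the first elsewhere. As $\int_B|\F\nu^{(k)}|^2=\lambda_k$, this gives
\begin{equation}\label{eq:bias}
\|\E\{\Smt\}-S\|_\infty\le\frac{d^2W^2}8+\frac1K\Big(K-\sum_{k<K}\lambda_k\Big).
\end{equation}

\smallskip
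\noindent{\bf Step 3}. \emph{Leakage}.
Put $\mu=\lambda_{K-1}$. Since $\sum_k\lambda_k=\NO W^d\le K$ and $0\le\lambda_k\le1$,
\[
\sum_{k<K}\lambda_k=\mu K+\sum_{k<K}(\lambda_k-\mu)
\ge\mu\sum_k\lambda_k+\sum_k\lambda_k(\lambda_k-\mu)=\sum_k\lambda_k^2 .
\]
Let $D(h)=\#\{n\in\Omega:n+h\notin\Omega\}$. Parseval's identity gives $\sum_rs_r^2=W$, so
\[
\sum_k\lambda_k^2=\sum_{n,m\in\Omega}t_{n-m}^2=\NO W^d-\sum_{h\in\Z^d}t_h^2D(h).
\]
Splitting the shift by $h$ into unit steps shows that
\[
D(h)\le\|\chi_\Omega(\cdot+h)-\chi_\Omega\|_1\le\|h\|_\infty\NP .
\]
Since also $D(h)\le\NO$, we get $D(h)\le\NP\sum_j\min\{x,|h_j|\}$, where $x=\NO/\NP$. In the $j$-th term we sum first over the other $d-1$ coordinates of $h$, and obtain
\begin{equation}\label{eq:leak}
\begin{aligned}
K-\sum_{k<K}\lambda_k&\le1+d\,W^{d-1}\NP\sum_{r\ne0}\frac{\min\{x,|r|\}}{\pi^2r^2}\\
&\le1+d\,W^{d-1}\NP\,(1+\log_+x).
\end{aligned}
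\end{equation}
Here we used that $\sum_{r\ge1}\min\{x,r\}/r^2\le2+\log_+x$, by comparison with an integral.

Finally, $W\le(K/\NO)^{1/d}$, so \eqref{eq:bias} and \eqref{eq:leak} yield
\[
\|\E\{\Smt\}-S\|_\infty\lesssim\Big(\frac K{\NO}\Big)^{2/d}+\frac1K+\frac{\NP\,(1+\log_+x)}{\NO^{1-1/d}K^{1/d}} .
\]
Square this estimate and add \eqref{eq:fluct}. Since $K^{-2}\lesssim(\log\omega)/K$, the triangle inequality gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of the complement}

\begin{proof}[Proof of Proposition \ref{prop:nolog}]
In view of \eqref{eq:fluct} and the end of the previous proof, it suffices to show that
\begin{equation}\label{eq:bias2}
\|\E\{\Smt\}-S\|_\infty\lesssim W^2+\frac{1+W^{d-1}\NP}{K}.
\end{equation}
Set $c=\frac12(2/\pi)^d$ and $\varepsilon=c^2/2$. The bias never exceeds $1$, so we may assume that $2dW\le\varepsilon$.

\smallskip
\noindent{\bf Step 1}. \emph{Counting cubes}.
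Let $U=\Omega+[0,1)^d$. For $|s|\le1$,
\[
\|\chi_U(\cdot+se_j)-\chi_U\|_{L^1}=|s|\,\|\chi_\Omega(\cdot+e_j)-\chi_\Omega\|_{\ell^1},
\]
and hence $\|\chi_U(\cdot+h)-\chi_U\|_{L^1}\le\|h\|_\infty\NP$ for all $h\in\R^d$. Tile $\R^d$ by the cubes $Q_m=W^{-1}(m+[0,1)^d)$, $m\in\Z^d$, and let $\theta_m=W^d|Q_m\cap U|$. Then $\sum_m\theta_m=\NO W^d$. Measuring the pairs of points that lie in a common cube, the first in $U$ and the second outside $U$, we find
\[
\sum_m\theta_m(1-\theta_m)\le W^{2d}\int_{\|h\|_\infty\le1/W}\|\chi_U(\cdot+h)-\chi_U\|_{L^1}\,dh\le2^dW^{d-1}\NP .
\]
Call $Q_m$ \emph{full} if $\theta_m\ge1-\varepsilon$. The other cubes satisfy $\theta_m\le\theta_m(1-\theta_m)/\varepsilon$, so the number $M$ of full cubes obeys
\begin{equation}\label{eq:M}
M\ge\NO W^d-2^d\varepsilon^{-1}W^{d-1}\NP .
\end{equation}

\smallskip
\noindent{\bf Step 2}. \emph{Lower bound for the first $M$ eigenvalues}.
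Let $f=\sum_mb_m\chi_{Q_m}$, where the sum runs over the full cubes, and write $\F$ also for the Fourier transform on $\R^d$. Then
\[
|\F f(\eta)|=W^{-d}\Big|\sum_mb_me^{-2\pi i\langle m,\eta\rangle/W}\Big|\prod_{j=1}^d\Big|\frac{\sin(\pi\eta_j/W)}{\pi\eta_j/W}\Big| .
\]
On $B$ the exponentials are orthogonal and the product is at least $2c$. Thus $\|\F f\|_{L^2(B)}\ge2c\|f\|_2$.

If $n\in\Omega$ and the cell $n+[0,1)^d$ lies within a single cube, let $a_n$ be the value of $f$ on that cell. Otherwise let $a_n=0$. The function $f_0=\sum_na_n\chi_{n+[0,1)^d}$ is obtained from $f$ by erasing a fraction at most $\varepsilon+2dW\le c^2$ of each full cube. Therefore
\[
\|f-f_0\|_2\le c\|f\|_2,\qquad\|a\|_2=\|f_0\|_2\le\|f\|_2 .
\]
Moreover $|\F f_0|=|\F a|\,|\F\chi_{[0,1)^d}|\le|\F a|$, and Plancherel's theorem gives
\[
\langle Ta,a\rangle^{1/2}\ge\|\F f\|_{L^2(B)}-\|f-f_0\|_2\ge c\|f\|_2\ge c\|a\|_2 .
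\]
In particular the linear map $f\mapsto a$ is injective, so its range has dimension $M$. By the min-max principle, $\lambda_k\ge c^2$ for all $k<M$.

\smallskip
\noindent{\bf Step 3}. \emph{Second moments}.
Let $\varphi(\eta)=\sum_j(1-\cos2\pi\eta_j)$, so that $\|\eta\|_1^2\lesssim\varphi(\eta)\le2d$ on $I$. Set
\[
E_k=\int_I\varphi\,|\F\nu^{(k)}|^2=\sum_{j=1}^d\Big(1-\sum_n\nu^{(k)}_n\nu^{(k)}_{n+e_j}\Big)\in[0,2d].
\]
We have $\sum_k\lambda_k\nu^{(k)}_n\nu^{(k)}_m=t_{n-m}$ for $n,m\in\Omega$, and $t_{e_j}=W^d\sin(\pi W)/(\pi W)$. It follows that
\[
\sum_k\lambda_kE_k=\sum_{j=1}^d\Big[\NO W^d-t_{e_j}\big(\NO-D(e_j)\big)\Big]\lesssim KW^2+W^d\NP .
\]
By \eqref{eq:sym} and Step 2,
\[
K\,\|\E\{\Smt\}-S\|_\infty\lesssim\sum_{k<K}E_k\le c^{-2}\sum_k\lambda_kE_k+2d\max\{K-M,0\}.
\]
Together with \eqref{eq:M}, this proves \eqref{eq:bias2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plane}]
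We have $\log\NO\le K\le\NO$, so in particular $W\le1$. With constants depending on $C$, Proposition \ref{prop:nolog} bounds the risk by
\[
\frac{\log\NO}K+\Big(\frac K{\NO}\Big)^2+\frac1K\lesssim\Big(\frac{\log\NO}{\NO}\Big)^{2/3}. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AbR} L.~D. Abreu and J.~L. Romero. MSE estimates for multitaper spectral estimation and off-grid compressive sensing. \emph{IEEE Trans. Inform. Theory}, 63(12):7770--7776, 2017.

\bibitem{AnR} J. And\'en and J.~L. Romero. Multitaper estimation on arbitrary domains. \emph{SIAM J. Imaging Sci.}, 13(3):1565--1594, 2020. arXiv:1812.03225.

\bibitem{BRW} A.~D. Barbour, N. Ross, and Y. Wen. Central moment inequalities using Stein's method. \emph{Electron. J. Probab.}, 25, no.~91, 2020.

\bibitem{CRZ} T.~T. Cai, Z. Ren, and H.~H. Zhou. Optimal rates of convergence for estimating Toeplitz covariance matrices. \emph{Probab. Theory Related Fields}, 156:101--143, 2013.

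\bibitem{Ch} S. Chatterjee. Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields}, 138:305--321, 2007.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{HIM} K. Hughes, A. Israel, and A. Mayeli. Trace bounds for limiting operators on rough domains. arXiv:2607.02996, 2026.

\bibitem{KRD} S. Karnik, J. Romberg, and M.~A. Davenport. Thomson's multitaper method revisited. arXiv:2103.11586, 2021.

\bibitem{Lam} A. Lamperski. Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators. arXiv:2303.11908, 2023.

\bibitem{La} H.~J. Landau. The eigenvalue behavior of certain convolution equations. \emph{Trans. Amer. Math. Soc.}, 115:242--256, 1965.

\bibitem{NV} I. Nourdin and F.~G. Viens. Density formula and concentration inequalities with Malliavin calculus. \emph{Electron. J. Probab.}, 14:2287--2309, 2009.

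\bibitem{RiS} K.~S. Riedel and A. Sidorenko. Minimum bias multiple taper spectral estimation. \emph{IEEE Trans. Signal Process.}, 43(1):188--195, 1995.

\bibitem{RS} J.~L. Romero and M. Speckbacher. Spectral-norm risk rates for multi-taper estimation of Gaussian processes. arXiv:2110.06625, 2021.

\bibitem{Th} D.~J. Thomson. Spectrum estimation and harmonic analysis. \emph{Proc. IEEE}, 70(9):1055--1096, 1982.

\end{thebibliography}

\end{document}
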